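# Quickest Change Detection with Switching Cost and Feedback Latency: The First-Order Optimal Delay and a Sharp Factor of 4/3 for the GLR CuSum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection with finitely many actions, finitely many post-change distributions and a budget on the average switching cost, when every action must be commanded $d$ samples in advance. Lau and Tay used such latency to motivate open-loop sampling. We determine how much feedback can still achieve. As the required average run length $\gamma\to\infty$ with $d/\log\gamma\to\lambda\in(0,\infty)$, we find the first-order optimal Lorden delay, where the worst case ranges over past observations and commands already sent. We assume a strictly feasible budget, charged up to the alarm, and log-likelihood ratios of finite variance. The answer is given by a deterministic game whose value is approximated by linear programs with an explicit error bound. We solve the game in closed form for two streams of unequal strength. We also show that the generalized likelihood ratio (GLR) CuSum, which is asymptotically optimal in the open-loop setting of Lau and Tay, can be suboptimal under every sampling policy. With its best policy it loses at most a factor of $4/3$ to first order, and this constant is sharp.

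## I. Introduction

In quickest change detection (QCD), the distribution of a signal changes at an unknown time, and an observer must react quickly while raising few false alarms. If the average run length (ARL) to false alarm is at least $\gamma$, the best worst-case average detection delay (WADD) is asymptotically $(\log\gamma)/I$, where $I$ is a Kullback–Leibler (KL) information rate [2], [3]. When the signal is seen only through actions chosen by the observer, the sampling policy determines this rate.

Lau and Tay [1] imposed a budget on the cost of switching between actions and found the best rate for open-loop policies of finite window size. One of their reasons for studying such policies is latency. A sensor on a geostationary satellite can take hundreds of samples during one round trip to the ground, so it cannot wait for a new command after each sample. But the sensor can keep sampling while commands based on older data are in transit. We ask how far this improves on open-loop sampling.

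The difficulty appears when there are several post-change distributions. A stretch of pre-change data may happen to resemble one of them. We call such a stretch a *decoy*. If the controller reacts to a decoy and a different change then occurs, a whole round trip of actions is aimed at the wrong target. On the other hand, decoys are rare when there is no change, so after a decoy the detector can afford to stop on weaker evidence. The optimal delay is set by the balance between these two effects.

### A. Related Work

Earlier work falls into three groups. The first treats controlled sensing with immediate feedback, following Chernoff [4]. Veeravalli, Fellouris and Moustakides [5] showed that the rate of the most informative action is then attainable for each of finitely many post-change distributions. Multi-stream versions are studied in [6]–[8]. In these papers an observation can affect the very next action.

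The second group constrains the cost of sensing before the change [1], [9], [10]. Its feedback policies, including the two-threshold policy of [1], also react without latency. The closest works to ours are [1] and [5], whose rates are the two endpoints of the curve determined here.

The third group studies delay in other sequential problems, such as testing [11], best-arm identification [12] and games on graphs [13]. These problems have no unknown change point or ARL constraint. We know of no earlier characterization of the optimal delay for several post-change distributions when the latency is comparable to $\log\gamma$.

Several of our tools are borrowed. The converse combines Lai's change of measure [3] with the method of types [14]. Treating the pending moves as a state is standard in games under delayed control [13], and our potential function resembles the progress measures of energy games [15]. Adding up evidence across different estimated hypotheses is also a feature of the adaptive CuSum statistic of [5].

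### B. Our Contributions

Under the model and assumptions of Section II, we obtain the following results.

1. We prove matching first-order upper and lower bounds on the WADD for every $\lambda\in(0,\infty)$ (Theorem 1).
2. When the delay is an integer multiple of the latency, we reduce the answer to one linear program of size polynomial in the model and in that integer (Proposition 2).
3. We solve the case of two unequal streams (Theorem 2). The price of latency is positive for every $\lambda>0$ and exponentially small in $1/\lambda$. The bound that ignores decoys is not attainable for small $\lambda$.
4. We show that the worst-case first-order loss of the GLR CuSum, used with its best policy and threshold, is exactly $4/3$ (Theorem 3).

Section II states the problem, and Section III introduces the game that solves it in Section IV. Section V evaluates the solution, Section VI treats the GLR CuSum, and Section VII gives numerical values. Section VIII concludes. The longer proofs are in the appendices.

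*Notations:* We write $L=\log\gamma$, $x^+=\max(x,0)$ and $a^{s:t}=(a_s,\dots,a_t)$, which is empty if $t<s$. The word consisting of $j$ copies of a symbol $m$ is $m^j$. The *type* of a finite sequence of actions is its empirical distribution.

## II. Problem Formulation: QCD with Feedback Latency

Let $\mathcal A$ be a finite set of actions and $\Delta$ the set of distributions on $\mathcal A$, which we call *allocations*. We identify an action with its point mass. Let $\Theta=\{0,1,\dots,M\}$. Under action $a$, an observation has density $p_0(\cdot\mid a)$ before the change point $\nu$ and density $p_m(\cdot\mid a)$ from $\nu$ on. Both $\nu\ge1$ and $m\in\{1,\dots,M\}$ are unknown.

Let $Y_t$ be the observation and $A_t$ the action at time $t$. Let $U_0,U_1,\dots$ be uniform variables used for randomization, each independent of all that precedes it, and put
$$\mathcal F_t=\sigma(U_0,Y_1,U_1,\dots,Y_t,U_t).$$

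**Definition 1.** A policy has *latency* $d\ge1$ if $A_t$ is $\mathcal F_{(t-d)^+}$-measurable for every $t\geq 1$. A *procedure* is a policy together with an $(\mathcal F_t)$-stopping time $\tau\ge1$.

The law of $Y_t$ given $\mathcal F_{t-1}$ is $p_0(\cdot\mid A_t)$ or $p_m(\cdot\mid A_t)$, according as $t<\nu$ or $t\ge\nu$. We write $\mathbb P_{\nu,m}$ for the resulting measure and $\mathbb P_\infty$ for the measure with no change. Lorden's delay is
$$\mathrm{WADD}=\max_m\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,m}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
As in [5], we condition on everything the controller knows. Here this includes the commands in transit. For deterministic procedures the definition agrees with that of [1].

Let $\mathcal C[a,a']\ge0$ be the cost of following action $a$ by action $a'$. We denote by $\mathcal D(\gamma,d)$ the infimum of the WADD over procedures of latency $d$ that satisfy
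$$\mathbb E_\infty\tau\ge\gamma,\qquad \mathbb E_\infty\sum_{t=2}^{\tau}\mathcal C[A_{t-1},A_t]\le\alpha\,\mathbb E_\infty\tau. \tag{1}$$
In [1] the cost is averaged over an infinite horizon, regardless of $\tau$. A general policy could evade that constraint by turning to cheap actions after the alarm, so we charge the cost up to the alarm. The procedures we construct satisfy both versions.

Let $I_m(a)$ be the KL divergence of $p_m(\cdot\mid a)$ from $p_0(\cdot\mid a)$, and let $I_0(a)=0$. For $u\in\Delta$, put $I_\theta(u)=\sum_a u(a)I_\theta(a)$. Let $a_m^*$ attain $I_m^*=\max_aI_m(a)$, and let
$$\Lambda_m(s,t)=\sum_{i=s}^t\log\frac{p_m(Y_i\mid A_i)}{p_0(Y_i\mid A_i)}.$$

A *flow* is a distribution $f$ on $\mathcal A^2$ whose two marginals are equal. Its cost is $\sum_{a,a'}f(a,a')\mathcal C[a,a']$. Let $\mathcal Q\subseteq\Delta$ be the polytope of marginals of flows of cost at most $\alpha$. Throughout, we assume the following.

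* **(A1)** Any two elements of $\Theta$ give different distributions under some action. For all $m$ and $a$, the variable $\log(p_m(Y\mid a)/p_0(Y\mid a))$ has a finite second moment under $p_m(\cdot\mid a)$.
* **(A2)** Some flow has cost strictly less than $\alpha$.

Mixing the flow in (A2) with a little of the uniform flow gives a strictly positive flow $f^\circ$ of cost less than $\alpha$. Let $q^\circ$ be its marginal. The two benchmark rates are
$$I_{\rm ol}=\max_{q\in\mathcal Q}\min_mI_m(q)>0,\qquad I_{\rm cl}=\min_mI_m^*.$$
The first is the supremal rate in the open-loop design program of [1]. The second is the minimax rate of [5], where $d=1$ and there is no budget.

## III. Properties of the Credit Game

Think of time as divided into long rounds. The delay will be about $k$ rounds and the latency about $N$ rounds. In round $i$ the controller uses an allocation $u_i$, and the data resemble some hypothesis $\theta_i\in\Theta$. When there is no change, this resemblance has large-deviation rate $I_{\theta_i}(u_i)$. This motivates the following deterministic game.

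**Definition 2.** Fix integers $k,N\ge1$ and $T\ge k$. A *strategy* with lag $N$ and horizon $T$ specifies, for each $i\le T$, an allocation $u_i$ as a function of $\theta^{1:i-N}$. The *credit* of a word $\theta^{1:t}$ is
$$c(\theta^{1:t})=\sum_{i=1}^tI_{\theta_i}(u_i).$$
A word is *terminal* if it ends in $m^k$ for some $m\ge1$. The strategy *guarantees* $v$ if every terminal word of length at most $T$ has credit at least $v$. Its *baseline* is the average of $u_1,\dots,u_T$ on the word $0^T$.

Let $V_T(k,N)$ be the largest guarantee of a strategy with baseline in $\mathcal Q$, and let $V(k,N)=\inf_{T\ge k}V_T(k,N)$. Credits and baselines are linear in the strategy, so $V_T(k,N)$ is the value of a finite linear program. Note that the credit includes the contribution of every decoy before the final run.

To build procedures we need stationary strategies with finite memory. Set $\theta_i=0$ for $i\le0$. A *sliding rule* with memory $T\ge k$ has the form
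$$u_i=\phi(\theta^{i-T+1:i-N}),\qquad \phi(0,\dots,0)\in\mathcal Q.$$
It guarantees $v$ if $\sum_{i=t-T+1}^tI_{\theta_i}(u_i)\ge v$ for every terminal word $\theta^{1:t}$ of any length.

**Lemma 1.** (i) *$V(k,N)$ is the supremum of the guarantees of sliding rules, and for every $T\ge k$,*
$$\Big(1-\frac{k-1}{T}\Big)V_T(k,N)\le V(k,N)\le V_T(k,N). \tag{2}$$
(ii) *$V(rk,rN)=rV(k,N)$ for every positive integer $r$.*

*Proof:* See Appendix A. ∎

By (ii), we may define a function on the positive rationals by
$$R(N/k)=V(k,N)/k.$$
It is nonincreasing, since a longer lag only removes strategies.

**Proposition 1.** *If $\rho\ge1$, then $R(\rho)=I_{\rm ol}$. If $\rho\le1$, then*
$$\rho I_{\rm ol}+(1-\rho)I_{\rm cl}\ \le\ R(\rho)\ \le\ \bar R(\rho):=\max_{q\in\mathcal Q}\min_m\big\{\rho I_m(q)+(1-\rho)I_m^*\big\}. \tag{3}$$

*Proof:* See Appendix B. ∎

The upper bound $\bar R$ is what one obtains by ignoring decoys.

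## IV. The Asymptotically Optimal Delay

We first turn a sliding rule $\phi$ into a procedure. Fix a round length $h$ and $\eta\in(0,1)$, and write $\tilde u=(1-\eta)u+\eta q^\circ$. For each of the finitely many values $u$ of $\phi$, choose a block $B(u)\in\mathcal A^h$ whose type tends to $\tilde u$ as $h\to\infty$. Round $j$ consists of three steps.

1. Compute $u_j$ by applying $\phi$ to the labels of earlier rounds, and use the actions $B(u_j)$.
2. Give the round the label $\theta_j=m\ge1$ if $m$ uniquely maximizes the round's log-likelihood ratio over $\{1,\dots,M\}$ and that ratio is at least $(1-\eta)hI_m(\tilde u_j)$. Otherwise give it the label $0$.
3. Stop if the last $k$ labels are equal and nonzero.

The procedure does not compare an accumulated statistic with $\log\gamma$. False alarms are controlled by the guarantee of $\phi$.

We also consider the GLR CuSum stopping time
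$$\tau_b=\inf\{t\ge1:\max_mS_m(t)>b\},\qquad S_m(t)=\max_{1\le s\le t+1}\Lambda_m(s,t).$$
Let $\mathcal D_G(\gamma,d)$ be the infimum of the WADD of $\tau_b$ over all thresholds $b$ and all policies of latency $d$, subject to (1).

**Lemma 2.** *Let $d/L\to\lambda\in(0,\infty)$, let $\rho>0$ be rational, and let $R_0>0$. Suppose that for arbitrarily large $k$ with $N=\rho k$ an integer, some sliding rule guarantees $kR_0$. Then*
$$\limsup_{\gamma\to\infty}\frac{\mathcal D(\gamma,d)}{L}\le\max\Big\{\frac1{R_0},\frac\lambda\rho\Big\}.$$
*If these rules earn $kR_0$ in the last $k$ rounds of every terminal word, the same bound holds for $\mathcal D_G$.*

*Proof:* See Appendix C. ∎

Our main result shows that no procedure does better.

**Theorem 1.** *Assume (A1) and (A2). If $\gamma\to\infty$ and $d/\log\gamma\to\lambda\in(0,\infty)$, then*
$$\frac{\mathcal D(\gamma,d)}{\log\gamma}\ \longrightarrow\ \delta(\lambda):=\inf_{\rho>0\ \mathrm{rational}}\ \max\Big\{\frac1{R(\rho)},\frac\lambda\rho\Big\}. \tag{4}$$

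*Proof:* See Appendix D. ∎

The converse must extract a strategy from an arbitrary procedure, which may use its entire history in any way. To do this, we give each possible composition of the commands in transit a potential, equal to minus the logarithm of its frequency before a false alarm. We then show that the controller has moves along which the credit keeps up with this potential.

In (4), the first term is nondecreasing in $\rho$ and the second is decreasing. Hence
$$\delta(\lambda)=1/R(\rho)=\lambda/\rho\qquad\text{whenever }\rho=\lambda R(\rho). \tag{5}$$
This also applies to irrational $\rho$ when $R$ has a continuous extension. Thus $R(\rho)$ is the optimal ARL–WADD trade-off rate when the latency is a fraction $\rho$ of the delay.

## V. Evaluating the Optimal Delay

### A. Equal Peak Information

**Corollary 1.** (i) *If $I_{\rm cl}>I_{\rm ol}$, then $\delta(\lambda)<1/I_{\rm ol}$ if and only if $\lambda<1/I_{\rm ol}$.*

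(ii) *If $I_1^*=\dots=I_M^*$, then*
$$\delta(\lambda)=\min\Big\{\frac1{I_{\rm ol}},\ \frac1{I_{\rm cl}}+\lambda\Big(1-\frac{I_{\rm ol}}{I_{\rm cl}}\Big)\Big\}.$$

*Proof:* Let $\lambda\ge1/I_{\rm ol}$. Then $\lambda/\rho>1/I_{\rm ol}$ for $\rho<1$, and $R(\rho)=I_{\rm ol}$ for $\rho\ge1$. So $\delta(\lambda)=1/I_{\rm ol}$. Now let $\lambda<1/I_{\rm ol}$. For (i), use the lower bound in (3) with $\rho$ slightly below $1$. For (ii), the two bounds in (3) coincide, and (5) gives $\lambda I_{\rm ol}+(\delta-\lambda)I_{\rm cl}=1$. ∎

### B. Unequal Peak Information

When the $I_m^*$ differ, the credit earned from a decoy need not cover the information lost by following it. For $\rho=1/k$ the resulting constraint can be written explicitly.

**Proposition 2.** *For every $k\ge1$, $kR(1/k)$ is the maximum of $v$ over $q\in\mathcal Q$, $u_{m,j}\in\Delta$ and real $c_{m,j}$, subject to*
$$c_{m,1}\le I_m(q),\qquad c_{m,j+1}=c_{m,j}+I_m(u_{m,j}),\qquad c_{m,k}\ge v, \tag{6}$$
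$$c_{m,j}+I_l(u_{m,j})\ge c_{l,1}\qquad(l\ne m), \tag{7}$$
*for $l,m\in\{1,\dots,M\}$ and $1\le j<k$.*

*Proof:* See Appendix E. ∎

Here $c_{m,j}$ is the credit secured after hypothesis $m$ has fitted the data for $j$ round trips. Constraint (7) lets the controller withdraw attention from a rival hypothesis $l$ only as fast as it earns credit. For $k=1$ we recover the open-loop rate of [1].

For two streams we can solve the game at every latency.

**Theorem 2.** *Let $M=2$ and $\mathcal A=\{1,2\}$, with $I_1(1)=1$, $I_2(2)=J>1$ and $I_1(2)=I_2(1)=0$. Let $\mathcal C[1,1]=\mathcal C[2,2]=0$ and $\alpha>0$. For $\lambda\ge1+1/J$, we have $\delta(\lambda)=1+1/J$. For $0<\lambda\le1+1/J$, we have $\delta(\lambda)=1+\lambda y$, where $y$ is the unique positive solution of*
$$J\int_0^{1+\lambda y}\min\big\{1,\ (1+J)^{\lfloor s/\lambda\rfloor}y\big\}\,ds=1. \tag{8}$$
*For fixed $J$, as $\lambda\to0$,*
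$$\delta(\lambda)=1+\lambda\,(1+J)^{-(1-1/J)/\lambda+O(1)}. \tag{9}$$

*Proof:* See Appendix F. ∎

The optimal strategy normally gives the strong stream a share $y$ of the samples. While that stream appears to have changed, its share grows by the factor $1+J$ per round trip, until it reaches $1$. In this model $\bar R(\rho)=1$ for $\rho\le1-1/J$. Ignoring decoys would therefore suggest that a latency $\lambda\le1-1/J$ is free, whereas Theorem 2 gives $\delta(\lambda)>1$ for every $\lambda>0$.

## VI. The Loss of the GLR CuSum

In [1], the design of the policy is separated from that of the stopping time, because the GLR CuSum is asymptotically optimal for the policies considered there. Under latency this separation fails.

Our example is a steerable sensor with side lobes. Fix $\iota\in(0,1)$, $M=2$ and $\mathcal A=\{1,2\}$. Let $\mathcal C[1,1]=\mathcal C[2,2]=0$ and $\alpha>0$. Observations lie in $\mathbb R^2$, with standard basis $e_1,e_2$, and
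$$p_0(\cdot\mid a)=\mathcal N(0,\mathrm{Id}),\quad p_m(\cdot\mid a)=\mathcal N\big(\sqrt{2I_m(a)}\,e_m,\mathrm{Id}\big),\quad I_m(a)=\begin{cases}1,&a=m,\\ \iota,&a\ne m.\end{cases} \tag{10}$$

**Theorem 3.** *Let $\gamma\to\infty$ and $d/\log\gamma\to\lambda\in(0,\infty)$.*

(i) *In every model satisfying (A1) and (A2), $\ \limsup\mathcal D_G(\gamma,d)/\mathcal D(\gamma,d)\le4/3$.*

(ii) *In the model (10),*
$$\frac{\mathcal D(\gamma,d)}{\log\gamma}\to\min\Big\{\frac2{1+\iota},\ 1+\frac{(1-\iota)\lambda}2\Big\},\qquad \frac{\mathcal D_G(\gamma,d)}{\log\gamma}\to\min\Big\{\frac2{1+\iota},\ 1+(1-\iota)\lambda\Big\}.$$
*At $\lambda=1/(1+\iota)$ the ratio of the limits is $4/(3+\iota)$. Hence the constant in (i) cannot be lowered.*

*Proof:* See Appendix G. ∎

For $1/(1+\iota)\le\lambda<2/(1+\iota)$, feedback reduces the optimal delay to first order, but no policy lets the GLR CuSum benefit from it. The lower bound uses Lorden's worst case over histories: it interleaves decoys with outliers that reset the CuSum statistics.

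## VII. Numerical Results

The table gives exact rates for the model of Theorem 2 with $J=2$, where $I_{\rm ol}=2/3$ and $I_{\rm cl}=1$. The middle row is computed from (17).

| Latency / delay, $\rho$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/6$ |
|---|---|---|---|---|---|
| Lower bound in (3) | $2/3$ | $5/6$ | $8/9$ | $11/12$ | $17/18$ |
| Optimal rate $R(\rho)$ | $2/3$ | $8/9$ | $26/27$ | $53/54$ | $242/243$ |
| Upper bound $\bar R(\rho)$ | $2/3$ | $1$ | $1$ | $1$ | $1$ |

Both inequalities in (3) can therefore be strict. Even when the latency is half the delay, feedback closes two thirds of the gap between the open-loop and closed-loop rates.

## VIII. Conclusion and Future Work

We determined the first-order optimal Lorden delay under a switching budget and a latency proportional to $\log\gamma$. An optimal procedure can use the rarity of decoys to offset the actions they misdirect. The GLR CuSum cannot always do so, and its worst-case loss is $4/3$.

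Two questions remain open. First, the programs in (2) have size exponential in $T$, and we have no compact exact program for general $\rho$. Second, our converse conditions on the commands in transit. It does not cover a sensor whose future random choices are hidden from that conditioning, nor Pollak's criterion, which averages over the past.

## Appendix A: Proof of Lemma 1

(i) Restricted to any horizon, a sliding rule is a strategy with baseline in $\mathcal Q$ and at least the same guarantee. So its guarantee is at most $V(k,N)$.

Conversely, take a strategy attaining $V_T(k,N)$. For each integer $s$, run a copy of it on the symbols $\theta_s,\theta_{s+1},\dots$ during rounds $s,\dots,s+T-1$. Let $u_i$ be the average of the allocations of the $T$ copies active in round $i$. This is a fixed function of $\theta^{i-T+1:i-N}$, and on the zero word it equals the baseline. It is therefore a sliding rule.

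If $\theta^{1:t}$ is terminal, each copy with $t-T+1\le s\le t-k+1$ has seen a terminal word by round $t$. All credit terms are nonnegative, so
$$\sum_{i=t-T+1}^tI_{\theta_i}(u_i)\ge\frac{T-k+1}{T}\,V_T(k,N).$$
This proves (2). Letting $T\to\infty$ proves the first assertion and shows that $V_T\to V$.

(ii) It suffices to show that $V_{rT}(rk,rN)=rV_T(k,N)$.

Given a strategy for $(k,N)$, run it separately on each residue class of rounds modulo $r$. The result has lag $rN$ and the same baseline. A word ending in $m^{rk}$ restricts to a terminal word on every class, so the guarantee is multiplied by $r$.

Given a strategy for $(rk,rN)$, feed it each symbol $r$ times and average its allocations over each group of $r$ rounds. The average for group $j$ depends only on groups up to $j-N$. The baseline is unchanged, and credits are divided by $r$. ∎

## Appendix B: Proof of Proposition 1

On the word $m^k$, a sliding rule uses $q=\phi(0,\dots,0)\in\mathcal Q$ in the first $\min(N,k)$ rounds, and earns at most $I_m^*$ in each other round. Lemma 1(i) gives the upper bounds.

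Now let $q$ attain $I_{\rm ol}$. The constant strategy $q$ shows that $R\ge I_{\rm ol}$. For $N\le k$, consider the greedy rule
$$u_i=q\ \text{ if }\theta_{i-N}=0,\qquad u_i=a_m^*\ \text{ if }\theta_{i-N}=m\ge1. \tag{11}$$
In a terminal word, each of the last $k-N$ rounds earns at least $I_{\rm cl}$. Each residue class modulo $N$ contains a nonzero symbol before those rounds. The first nonzero symbol in the class meets the allocation $q$ and earns at least $I_{\rm ol}$. The credit is thus at least $NI_{\rm ol}+(k-N)I_{\rm cl}$. ∎

## Appendix C: Proof of Lemma 2

Fix one of the rules, with $N\ge2$, memory $T$ and $q=\phi(0,\dots,0)$. Take
$$x>\max\{1/(kR_0),\ \lambda/(N-1)\},\qquad h=\lceil xL\rceil,$$
and choose $\eta$ with $(1-\eta)^2xkR_0>1$.

We choose the block $B(q)$ as follows. Let $f$ be a flow with marginal $q$ and cost at most $\alpha$. The flow $(1-\eta)f+\eta f^\circ$ is strictly positive and has cost less than some $\alpha'<\alpha$. It defines an irreducible Markov chain with stationary law $\tilde q$. By the ergodic theorem, some sample path has action frequencies tending to $\tilde q$ and average cost eventually below $\alpha'$. Let $B(q)$ be its first $h$ terms.

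Use the procedure of Section IV, with its policy continued forever, and let $\kappa$ be the stopping round. All claims below are for large $\gamma$.

*Latency.* Round $j$ starts at time $(j-1)h+1$ and uses only labels known at time $(j-N)^+h$. This is allowed because $(N-1)h\ge d$.

*False alarms.* A likelihood ratio has $\mathbb P_\infty$-mean at most one. By Markov's inequality, for all $\theta\in\Theta$,
$$\mathbb P_\infty(\theta_j=\theta\mid\mathcal F_{(j-1)h})\le e^{-(1-\eta)hI_\theta(\tilde u_j)}\le e^{-(1-\eta)^2hI_\theta(u_j)}. \tag{12}$$
Condition on the first $(j-T)^+$ rounds. Multiply (12) along each of the at most $(M+1)^T$ continuations that make $\theta^{1:j}$ terminal. The guarantee gives
$$\mathbb P_\infty(\kappa=j)\le(M+1)^Te^{-(1-\eta)^2hkR_0}\le\frac1{2\gamma}.$$
Hence $\mathbb E_\infty[h\kappa]\ge\sum_{j\ge0}(1-j/(2\gamma))^+\ge\gamma$.

*Delay.* Consider a round lying entirely after a change to $p_m$. By the law of large numbers, its value of $\Lambda_m/h$ tends in probability to $I_m(\tilde u_j)>0$. For $l\ne m$, the probability that $\Lambda_l\ge\Lambda_m$ is at most the product of the coefficients $\int\sqrt{p_l(\cdot\mid a)p_m(\cdot\mid a)}$ over the actions in the block. This product tends to zero by (A1), since every action fills a positive fraction of the block.

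There are finitely many blocks, so the round gets label $m$ with conditional probability $1-o(1)$, uniformly in the past. Each successive group of $k$ post-change rounds therefore triggers the alarm with conditional probability $1-o(1)$. Thus
$$\mathrm{WADD}\le h+kh(1+o(1))=(k+1)xL(1+o(1)).$$

*Cost.* Let $\tau$ be any stopping time with $\gamma\le\mathbb E_\infty\tau<\infty$, and put $K=\lceil\tau/h\rceil$. (If $\mathbb E_\infty\tau=\infty$, then (1) is trivial.) Since $I_m(\tilde u)\ge\eta I_m(q^\circ)>0$, the first bound in (12) shows that a label is nonzero with conditional probability $o(1)$. As $\{K\ge j\}\in\mathcal F_{(j-1)h}$, the expected number of nonzero labels in the first $K$ rounds is $o(1)\mathbb E_\infty K$.

A round uses $B(q)$ unless one of the preceding $T$ labels is nonzero. The expected cost up to $\tau$ is therefore at most $(\alpha'+o(1))h\,\mathbb E_\infty K$. Since $h\,\mathbb E_\infty K\le\mathbb E_\infty\tau+h$, this is at most $\alpha\,\mathbb E_\infty\tau$. Taking deterministic $\tau\to\infty$ also gives the constraint of [1].

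Letting $x$ decrease to its lower limit, and then $k\to\infty$, proves the bound for $\mathcal D$.

*The GLR CuSum.* Keep the same policy and take $b=\log(M\gamma)$. The process $\sum_m\sum_{s\le t}e^{\Lambda_m(s,t)}-Mt$ is a $\mathbb P_\infty$-supermartingale. Optional stopping and Fatou's lemma give $\mathbb E_\infty\tau_b\ge\gamma$, so the cost bound above applies to $\tau_b$. Under the extra hypothesis, the log-likelihood ratio of the common label over the $k$ rounds ending at $\kappa$ is at least $(1-\eta)^2hkR_0>b$. Hence $\tau_b\le h\kappa$, and the delay bound applies too. ∎

## Appendix D: Proof of Theorem 1

The upper bound follows from Lemmas 1 and 2 on letting $R_0$ increase to $R(\rho)$.

For the lower bound, suppose that along a sequence $\gamma\to\infty$ some procedures satisfy (1) and $\mathrm{WADD}\le\delta_1L$. Take any $\delta_2>\delta_1$ such that $\lambda/\delta_2=N/k$ is rational, and any $T\ge k$. We prove that
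$$V_T(k,N)\ge k/\delta_2. \tag{13}$$
This gives $R(N/k)\ge1/\delta_2$ and hence $\delta(\lambda)\le\delta_2$, which suffices.

Put $h=\lfloor d/N\rfloor$, so that $kh/L\to\delta_2$, and put $\xi=L^{2/3}$. All claims below are for large $\gamma$. The measures $\mathbb P_{t+1,m}$ and $\mathbb P_\infty$ agree on $\mathcal F_t$. For $s\geq t$ we use the change of measure
$$\mathbb P_{t+1,m}(E)\le e^z\,\mathbb P_\infty(E)\quad\text{if }E\in\mathcal F_s\text{ and }\Lambda_m(t+1,s)\le z\text{ on }E. \tag{14}$$

**Step 1: Typical detections.** Let $H_{t,m}$ be the event that $\tau\le t+kh$ and
$$\Lambda_m(t+1,s)\le\sum_{i=t+1}^sI_m(A_i)+\xi\qquad\text{for }t\le s\le t+kh.$$
Work under $\mathbb P_{t+1,m}$, given $\mathcal F_t$. By Markov's inequality, the first condition fails with probability at most $\delta_1L/(kh)$. By (A1) and Doob's inequality, the second fails with probability $O(L/\xi^2)$. So with $\beta=(1-\delta_1/\delta_2)/2$,
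$$\mathbb P_{t+1,m}(H_{t,m}\mid\mathcal F_t)\ge\beta. \tag{15}$$
By (14), $\mathbb P_\infty(\tau\le t+kh\mid\mathcal F_t)\ge\beta e^{-khI_m^*-\xi}$ for all $t$. Thus $\Gamma:=\mathbb E_\infty\tau$ is finite, and $\Gamma\ge e^L$.

**Step 2: The potential.** Let $\Delta_h$ be the set of types of length $h$. Its size is at most $(h+1)^{|\mathcal A|}$, which is polynomial in $L$. Let $Z_{t,i}$ be the type of $A^{t+(i-1)h+1:t+ih}$, and let $X_t=(Z_{t,1},\dots,Z_{t,N})$. Since $Nh\le d$, the vector $X_t$ is $\mathcal F_t$-measurable. For $x\in\Delta_h^N$, define
$$\mu(x)=\frac1\Gamma\sum_{t\ge0}\mathbb P_\infty(\tau>t,\ X_t=x),\qquad G(x)=\min\{L,-\log\mu(x)\}.$$
Then $\mu$ is a probability distribution.

**Step 3: Moves that control the potential.** Let $x=u^{1:N}\in\Delta_h^N$. For a continuation $u_{N+1},u_{N+2},\dots$ in $\Delta_h$, write $x_j=u^{j+1:j+N}$. We claim the following.

* **(a)** For each $m\ge1$, some continuation satisfies $G(x_j)\le y_j$ for all $j\ge0$, and $y_k\ge L$, where
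$$y_j=G(x)+h\sum_{i\le j}I_m(u_i)+2\xi.$$
* **(b)** Some $u_{N+1}$ satisfies $G(x_1)\le G(x)+2\xi$.

Both are trivial if $G(x)=L$, so assume that $\mu(x)=e^{-G(x)}$.

For (a), inequality (15) gives
$$\sum_{t\ge0}\mathbb P_{t+1,m}\big(\tau>t,\ X_t=x,\ H_{t,m}\big)\ge\beta\,\Gamma\mu(x).$$
Split each event according to the values of $\lceil(\tau-t)/h\rceil$ and $Z_{t,N+1},\dots,Z_{t,N+k}$. There are at most $k|\Delta_h|^k$ possibilities. So for one choice $n,u_{N+1},\dots,u_{N+k}$ of these values, with $1\le n\le k$, the corresponding subevents $E_t$ satisfy
$$\sum_{t\ge0}\mathbb P_{t+1,m}(E_t)\ge e^{-\xi/2}\,\Gamma\mu(x). \tag{16}$$
Extend this continuation arbitrarily, and put $\ell_j=h\sum_{i\le j}I_m(u_i)+\xi$.

For $j<n$, the event $E_t$ is contained in the $\mathcal F_{t+jh}$-measurable event
$$\{\tau>t+jh,\ X_{t+jh}=x_j,\ \Lambda_m(t+1,t+jh)\le\ell_j\}.$$
By (14), the left side of (16) is at most $e^{\ell_j}\Gamma\mu(x_j)$. Hence $G(x_j)\le y_j$.

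The event $E_t$ is also contained in $\{t<\tau\le t+nh,\ \Lambda_m(t+1,t+nh)\le\ell_n\}$. Since $\sum_t\mathbb P_\infty(t<\tau\le t+nh)\le kh$, the left side of (16) is at most $kh\,e^{\ell_n}$. Using $\Gamma\ge e^L$ and $kh\le e^{\xi/2}$, we obtain $y_n\ge L$. For $j\ge n$ we then have $y_j\ge L\ge G(x_j)$. This proves (a).

For (b), split the events defining $\mu(x)$ according to whether $\tau\le t+h$. This gives
$$\mu(x)\le\frac h\Gamma+\sum_{u_{N+1}}\mu(x_1)\le(h+|\Delta_h|)\max_{u_{N+1}}e^{-G(x_1)},$$
and (b) follows.

**Step 4: A family of strategies.** Call $z\in\Delta_h^{T+N}$ *common* if $G(z^{j+1:j+N})\le\xi$ for $0\le j\le T$. For a common $z$, define a strategy $\sigma_z$ that starts with $u^{1:N}=z^{1:N}$ and chooses $u_{j+N}$ after reading $\theta_j$, as follows.

* While all symbols read are zero, choose $u_{j+N}=z_{j+N}$.
* When a maximal run of a symbol $m\ge1$ begins in round $j$, apply (a) to $u^{j:j+N-1}$. Follow that continuation for as long as the run lasts.
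* At any other zero symbol, apply (b) to $u^{j:j+N-1}$.

By induction,
$$G(u^{j+1:j+N})\le h\,c(\theta^{1:j})+(2j+1)\xi.$$
Apply the bound $y_k\ge L$ to the last maximal run of a terminal word. It shows that $\sigma_z$ guarantees $(L-(2T+1)\xi)/h$, which tends to $k/\delta_2$.

**Step 5: The baseline.** Define distributions on $\Delta_h^{T+N}$ and on $\mathcal A$ by
$$\bar\mu(z)=\frac1\Gamma\sum_{t\ge0}\mathbb P_\infty\big(\tau>t,\ (Z_{t,1},\dots,Z_{t,T+N})=z\big),\qquad \bar q(a)=\frac1\Gamma\,\mathbb E_\infty\sum_{t=1}^\tau\mathbf 1\{A_t=a\}.$$
For any sequence $\psi_t\in[0,1]$, the sums $\sum_{0\le t<\tau}\psi_{t+s}$ and $\sum_{0\le t<\tau}\psi_t$ differ by at most $s$. Taking $\psi_t=\mathbf 1\{G(X_t)>\xi\}$ gives
$$\bar\mu(z\text{ is not common})\le(T+1)\big(|\Delta_h|^Ne^{-\xi}+Th/\Gamma\big)\to0.$$
Taking $\psi_t=\mathbf 1\{A_{t+1}=a\}$ shows that each $z_i$ has $\bar\mu$-mean $\bar q+o(1)$.

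Average the strategies $\sigma_z$ with respect to $\bar\mu$ conditioned on the common sequences. By linearity, the average has the guarantee of Step 4, and its baseline is $\bar q+o(1)$.

Finally, consider the array $\Gamma^{-1}\mathbb E_\infty\sum_{t=2}^\tau\mathbf 1\{A_{t-1}=a,A_t=a'\}$. Both of its marginals are within $1/\Gamma$ of $\bar q$, and its cost is at most $\alpha$ by (1). So every limit point of $\bar q$ lies in $\mathcal Q$. Strategies of horizon $T$ form a compact set, and a subsequential limit of the averaged strategies proves (13). ∎

## Appendix E: Proof of Proposition 2

Given a feasible point, play $q$ initially and after every zero. Play $u_{m,j}$ when the word read so far ends in a maximal run $m^j$ with $j<k$. Play arbitrarily once a terminal prefix has occurred.

Up to and including the first terminal prefix, a word ending in a maximal run $m^j$ has credit at least $c_{m,j}$. This follows by induction, using (7) when one nonzero symbol follows a different one and (6) otherwise. Credit never decreases, so the strategy guarantees $v$ at every horizon.

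Conversely, take a sliding rule with lag $1$ that guarantees $v$, and put $q=\phi(0,\dots,0)$. Let $c_{m,1}$ be the infimum of the credits of all words ending in $m$. The one-letter word shows that $0\le c_{m,1}\le I_m(q)$.

Fix $\epsilon>0$, and choose a word $w$ ending in $m$ with $c(w)\le c_{m,1}+\epsilon$. Let $u_{m,j}$ be the allocation used after $wm^{j-1}$, and define $c_{m,j}$ by the recursion in (6). Then
$$c_{l,1}\le c(wm^{j-1}l)\le c_{m,j}+I_l(u_{m,j})+\epsilon,\qquad v\le c(wm^{k-1})\le c_{m,k}+\epsilon.$$
Letting $\epsilon\to0$ and using compactness of $\Delta$ gives a feasible point with value $v$. Lemma 1(i) completes the proof. ∎

## Appendix F: Proof of Theorem 2

Here $\mathcal Q=\Delta$ and $I_{\rm ol}=J/(1+J)$. The case $\lambda\ge1+1/J$ was covered in the proof of Corollary 1. We describe an allocation by the share it gives to stream 2. For $0<\rho\le1$ and $y\ge0$, put
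$$F(\rho,y)=\rho y+J\int_0^1\min\{1,(1+J)^{\lfloor s/\rho\rfloor}y\}\,ds.$$
This function is continuous, and strictly increasing in $y$. Also $F(\rho,0)=0$ and $F(\rho,1/(1+J))=\rho+J(1-\rho)\ge1$. So $F(\rho,y)=1$ has a unique root $y_\rho\in(0,1/(1+J)]$, which is continuous in $\rho$. We show that for $\rho=N/k\le1$,
$$R(\rho)=1-\rho y_\rho. \tag{17}$$

*Lower bound.* Put $y=y_\rho$ and $g_j=\min\{1,(1+J)^jy\}$. Since $g_j\le(1+J)g_{j-1}$, induction gives
$$g_j\le y+J\sum_{i<j}g_i. \tag{18}$$
Consider the following strategy with lag $1$. After a symbol $1$, use share $0$. Otherwise use share $g_j$, where $j\ge0$ is the length of the current run of $2$'s.

We claim that a word ending in a maximal run $1^j$ has credit at least $j-y$, and one ending in a maximal run $2^j$ has credit at least $J\sum_{i<j}g_i$. In the induction, only two transitions need checking. A symbol $1$ after $2^j$ leaves credit at least $J\sum_{i<j}g_i+1-g_j\ge1-y$, by (18). A symbol $2$ after a $1$ leaves credit at least $1-y\ge Jy$.

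Run this strategy separately on each residue class modulo $N$. Both credit bounds increase with $j$, and every class meets the last $k$ rounds. Summing over the classes, a word ending in $1^k$ has credit at least $k-Ny$. A word ending in $2^k$ has credit at least $J\sum_{i=0}^{k-1}g_{\lfloor i/N\rfloor}$. Both numbers equal $k(1-\rho y)$.

*Upper bound.* Let a sliding rule guarantee $v$, and put $y'=(k-v)/N$. The word $1^k$ shows that the baseline share is at most $y'$, and in particular $y'\ge0$. Let $W_t$ be the sum of the first $t$ shares on the word $222\cdots$. Then $W_t\le ty'$ for $t\le N$.

The word $2^t1^k$ meets the same first $t+N$ allocations as $222\cdots$. Therefore $v\le JW_t+k-(W_{t+N}-W_t)$, that is,
$$W_{t+N}\le(1+J)W_t+Ny'.$$
By induction, $W_t\le\sum_{i=0}^{t-1}(1+J)^{\lfloor i/N\rfloor}y'$. Use this bound for the initial rounds in which the summand is at most $1$, and bound each later share by $1$. The word $2^k$ then gives
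$$k(1-\rho y')=v\le JW_k\le J\sum_{i=0}^{k-1}\min\{1,(1+J)^{\lfloor i/N\rfloor}y'\}.$$
Thus $F(\rho,y')\ge1$, so $y'\ge y_\rho$. This proves (17).

*The delay.* For $\lambda\le1+1/J$, continuity gives $\rho\in(0,1]$ with $\rho=\lambda R(\rho)$. By (5), $\delta=1/R(\rho)=\lambda/\rho$. Multiplying (17) by $\delta$ gives $\delta=1+\lambda y_\rho$. Rescaling the integral in $F(\rho,y_\rho)=1$ gives (8), whose left side is strictly increasing in $y$.

Finally, let $n=\lceil\log_{1+J}(1/y)\rceil$. The integrand in (8) has integral at most $\lambda(1+J)/J$ over $[0,n\lambda)$, and equals $1$ afterwards. For small $\lambda$ we therefore have $n\lambda<\delta$ and $1/J=1-n\lambda+O(\lambda)$. So $n=(1-1/J)/\lambda+O(1)$, which gives (9). ∎

## Appendix G: Proof of Theorem 3

**Part (i).** By Theorem 1, it suffices to show that for every rational $\rho>0$,
$$\limsup\frac{\mathcal D_G}{L}\le\frac43\max\Big\{\frac1{R(\rho)},\frac\lambda\rho\Big\}. \tag{19}$$
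For $\rho\ge1$, apply Lemma 2 to a constant rule attaining $I_{\rm ol}$.

For $\rho<1$, let $q$ attain $\bar R(\rho)$ and put $\rho'=3\rho/4$. For $N/k=\rho'$, use the sliding rule
$$u_i=q\ \text{ if }\theta_{i-N}=0,\qquad u_i=\rho'q+(1-\rho')a_m^*\ \text{ if }\theta_{i-N}=m\ge1.$$
Every allocation dominates $\rho'q$. So the last $k$ rounds of a word ending in $m^k$ earn at least
$$k\big[\rho'I_m(q)+(1-\rho')^2I_m^*\big].$$
Since
$$(1-\rho')^2-\tfrac34(1-\rho)=\big(\tfrac12-\tfrac34\rho\big)^2\ge0,$$
this is at least $\frac34k\bar R(\rho)\ge\frac34kR(\rho)$. Lemma 2, with $\rho'$ and $R_0=\frac34R(\rho)$, gives (19).

**Part (ii).** Here $I_{\rm ol}=(1+\iota)/2$ and $I_1^*=I_2^*=1$. The limit of $\mathcal D/L$ follows from Theorem 1 and Corollary 1.

For the upper bound on $\mathcal D_G$, a constant rule gives $2/(1+\iota)$. This is the smaller term unless $\lambda<1/(1+\iota)$. In that case, use the greedy rule (11), which earns at least $N\iota+k-N$ in the last $k$ rounds. Lemma 2, with $\rho$ tending to $\lambda/(1+(1-\iota)\lambda)<1$, gives $1+(1-\iota)\lambda$.

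For the lower bound, suppose that along a sequence $\gamma\to\infty$, some policies and stopping times $\tau=\tau_b$ have $\mathbb E_\infty\tau\ge\gamma$ and $\mathrm{WADD}\le\delta_1L$. Then $b\ge0$. Fix $\delta_2>\delta_1$, and put $n=\lceil\delta_2L\rceil$ and $\xi=L^{2/3}$.

Under $\mathbb P_{t+1,m}$, the increments of $\Lambda_m$ after time $t$ have conditional mean $I_m(A_i)$. Those of $\Lambda_l$, $l\ne m$, have conditional mean $-I_l(A_i)$. Let $H_{t,m}$ now be the event that $\tau\le t+n$ and that both log-likelihood ratios, started at $t+1$, stay within $\xi$ of their summed conditional means for $n$ steps. As in (15), $\mathbb P_{t+1,m}(H_{t,m}\mid\mathcal F_t)\ge\beta$ for a constant $\beta>0$.

*Step 1: The threshold.* On $H_{t,m}\cap\{\tau>t\}$, we have $\Lambda_m(t+1,\tau-1)\le S_m(\tau-1)\le b$, and the last increment is at most $1+2\xi$. Applying (14) for each value of $\tau$ gives
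$$\mathbb P_\infty(\tau\le t+n\mid\mathcal F_t)\ge\beta e^{-b-1-2\xi}.$$
Hence $\gamma\le ne^{b+1+2\xi}/\beta$, and $b\ge L-3\xi$ for large $\gamma$.

*Step 2: One decoy.* Call $E\in\mathcal F_t$ *clean at $t$* if $\mathbb P_\infty(E)>0$ and if $\tau>t$ and $S_1(t)=S_2(t)=0$ on $E$. Put
$$s=\max\{n-d+1,\ \lceil n/2\rceil\}.$$
We claim that for each $m$, an event $E$ that is clean at $t$ has a subevent that is clean at $t+s$ and on which
$$\sum_{i=t+1}^{t+n}I_m(A_i)\ge L-5\xi. \tag{20}$$

On $E\cap H_{t,m}$, the statistic $S_l$ with $l\ne m$ stays at most $2\xi<b$ from time $t$ to time $t+n$. So the alarm is raised by $S_m$, and
$$b<S_m(\tau)\le\sum_{i=t+1}^\tau I_m(A_i)+2\xi.$$
Choose $j\in\{1,\dots,n\}$ such that $E\cap H_{t,m}\cap\{\tau=t+j\}$ has positive $\mathbb P_{t+1,m}$-probability. Put $r=(j-d)^+$, so that $r<j$ and $r<s$. The larger event
$$E'=E\cap\Big\{\tau>t+r,\ \sum_{i=t+1}^{t+j}I_m(A_i)\ge L-5\xi\Big\}$$
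belongs to $\mathcal F_{t+r}$, because the policy has latency $d$. By absolute continuity, $\mathbb P_\infty(E')>0$.

Since $\iota>0$, under either action the two log-likelihood increments are strictly increasing affine functions of two independent Gaussian coordinates. Given any past, one observation therefore resets both statistics to zero with positive probability. Intersect $E'$ with the event that $S_1=S_2=0$ at all times $t+r+1,\dots,t+s$. The result is clean at $t+s$ and satisfies (20).

*Step 3: Alternating decoys.* The whole sample space is clean at time $0$. Apply Step 2 successively $K$ times, with $m=1,2,1,2,\dots$. We obtain an action sequence satisfying (20) on each window $(is,is+n]$, $0\le i<K$, for that window's value of $m$. In each window, action $m$ is thus used at least $(L-5\xi-\iota n)/(1-\iota)$ times.

Windows with the same $m$ are disjoint because $2s\ge n$, and windows with different $m$ count different actions. No time instant is counted twice, so
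$$K\,\frac{L-5\xi-\iota n}{1-\iota}\le Ks+n.$$
Letting $K\to\infty$ and then $\gamma\to\infty$ gives
$$1\le\iota\delta_2+(1-\iota)\max\{\delta_2-\lambda,\ \delta_2/2\}.$$
Hence $\delta_2\ge\min\{1+(1-\iota)\lambda,\ 2/(1+\iota)\}$. Letting $\delta_2$ decrease to $\delta_1$ completes the proof. ∎

## References

[1] T. S. Lau and W. P. Tay, "Asymptotically optimal sampling policy for quickest change detection with observation-switching cost," arXiv:1912.11693.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223.

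[6] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[7] A. Chaudhuri, G. Fellouris, and A. Tajer, "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297.

[8] Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, "Learning where to look: UCB-driven controlled sensing for quickest change detection," arXiv:2603.28563.

[9] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection with composite post-change distribution," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] P. V. N. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055.

[11] T. W. Anderson, "Sequential analysis with delayed observations," *J. Amer. Statist. Assoc.*, vol. 59, 1964.

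[12] A. Grover *et al.*, "Best arm identification in multi-armed bandits with delayed feedback," arXiv:1803.10937.

[13] M. Fränzle, S. Winter, and M. Zimmermann, "Strategies resilient to delay: Games under delayed control vs. delay games," arXiv:2310.01010.

[14] I. Csiszár, "The method of types," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[15] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin, "Faster algorithms for mean-payoff games," *Formal Methods in System Design*, vol. 38, 2011.
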